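# ASYMPTOTICALLY MINIMAX ESTIMATION OF SORTED MEANS AND MATRIX SPECTRA AND EIGENFUNCTIONS OF THE CALOGERO OPERATOR ON THE BALL

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** – Korányi and MacGibbon found the second order minimax risk for a normal mean lying in the intersection of a ball of large radius $t$ with a chamber of a finite reflection group in $\mathbb R^n$. We ask what remains when only the orbit of the observation is available, as with sorted sample means or the eigenvalues of a noisy matrix. In fixed dimension we show three things. (1) For every finite reflection group the whole second order gain survives, and losing the labels raises the minimax risk by an amount of exact order $t^{-3}$. (2) For eigenvalues and singular values kept at a large fixed distance from the walls, the minimax risk is $n-4k_{\nu,1}^2t^{-2}+o(t^{-2})$ if no root multiplicity exceeds two, and stays above $n$ otherwise. Here $k_{\nu,1}$ is a Bessel zero with an explicit index, irrational for real symmetric matrices. We give explicit estimators and the exact order of the remainder. (3) For Hermitian matrices the distance from the walls cannot be taken to be zero.

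*AMS classification:* Primary 62C20; secondary 62F12; 33C10; 20F55

*Keywords:* Second order minimax risk; Unlabelled observations; Reflection groups; Eigenvalue estimation; Hardy's inequality

## 1. Introduction

A restriction such as $\omega_1\ge\dots\ge\omega_n$ describes the set in which a parameter lies. It also tells the statistician which observation belongs to which component. This second piece of information is often missing. We may want the ordered means of $n$ populations without knowing which population has which rank, or the eigenvalues of a noisy matrix without knowing its eigenvectors. How much of the benefit of the order restriction is then left?

We first recall the labelled problem. Let $X$ be $N_n(\omega,I_n)$, let $R(\omega,\delta)=E_\omega|\delta(X)-\omega|^2$, and let $\rho(\Omega)$ be the minimax risk over $\omega\in\Omega$. Levit [12], Berkin and Levit [1] and Bickel [2] showed that $\rho(t\Omega)=n-4\lambda t^{-2}+o(t^{-2})$, where $\lambda$ is the principal Dirichlet eigenvalue of $\Omega$.

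Let $W$ be a finite reflection group in $\mathbb R^n$, $\mathcal Z$ the set of its $N\ge1$ mirrors, and $C$ a closed chamber. For $H\in\mathcal Z$, let $e_H$ be the unit normal for which $d_H(x)=(x|e_H)$ is nonnegative on $C$. The walls of $C$ are $H_1,\dots,H_l$, and we abbreviate the subscript $H_i$ to $i$. From now on $\Omega=C\cap B$, where $B$ is the unit ball. Put $j_\nu(r)=r^{-\nu}J_\nu(r)$, and let $k_{\nu,1}$ be its first positive zero. Korányi and MacGibbon [11] obtained

$$\rho(t\Omega)=n-4k_{\nu,1}^2t^{-2}+o(t^{-2}),\qquad \nu=N+\frac{n-2}{2}.$$

For $n$ ordered means $k_{\nu,1}$ is about $n^2/2$, against $n/2$ for the whole ball. So most of the gain comes from the order.

We treat unlabelled means and matrices together. Let a compact group $\Gamma$ act orthogonally on a Euclidean space $\mathcal E\supset\mathbb R^n$, with the following properties.

**(P1)** The orbit of each $x\in\mathcal E$ meets $C$ in exactly one point $x^+$, and $|x^+-y^+|\le|x-y|$.

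**(P2)** The map $x\mapsto x^+$ is smooth where $x^+\in\operatorname{int}C$. There is an orthogonal decomposition $\mathcal E=\mathbb R^n\oplus\bigoplus_H\mathcal E_H$, with $W$-invariant multiplicities $m_H=\dim\mathcal E_H$, such that the following holds for smooth $F$ and $\omega\in\operatorname{int}C$. The function $F(x^+)$ has gradient $\nabla F(\omega)$ at $\omega$. Its Hessian there is block diagonal, equal to that of $F$ on $\mathbb R^n$ and to the scalar $(\nabla F|e_H)/d_H$ on $\mathcal E_H$.

These are standard properties of the polar coordinates attached to a symmetric space (see Helgason [9] for background). For matrices with the Frobenius norm they are the Hoffman–Wielandt inequality and second order perturbation theory. The main examples are:

- $\Gamma=W$ and $\mathcal E=\mathbb R^n$, with $m_H=0$. For the symmetric group, $x^+$ is $x$ sorted.
- The eigenvalues of real symmetric, complex Hermitian or quaternionic Hermitian $n\times n$ matrices, $n\ge2$, with $m_H=1,2,4$ respectively.
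- The singular values of real $p\times n$ matrices, $p\ge n$, with $m_H=1$ on $x_i=\pm x_j$ and $m_H=p-n$ on $x_i=0$.

We observe $X\sim N(\theta,I)$ in $\mathcal E$ and estimate $\theta^+$. Define

$$\rho^\circ(t,A)=\inf_\delta\ \sup\big\{E_\theta|\delta(X)-\theta^+|^2:\ |\theta|\le t,\ \min_i d_i(\theta^+)\ge A\big\}.$$

Averaging an estimator over $\Gamma$ does not increase its maximum risk. We may therefore take $\delta$ invariant, that is, a function of $X^+$, and $\theta=\omega\in C$. In particular, for $\Gamma=W$ the number $\rho^\circ(t,0)$ is the minimax risk on $t\Omega$ when only $X^+$ is observed.

The estimation of ranked means goes back at least to Blumenthal and Cohen [3]. Bayes estimation from sorted data is studied by Dytso, Cardone and Poor [7], and rates of convergence in related unlabelled models by Rigollet and Weed [16] and Brunel [5]. The closest work is the second order theory of Levit [13,14] and of Butler and Levit [6]. In the latter, the squared Hessian of a smooth estimand on a compact manifold enters the minimax problem as the potential of a Schrödinger operator.

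That theory does not cover $\theta^+$. This map is not differentiable over the walls, and its Hessian is unbounded near them unless $m_H=0$. The behaviour at the walls decides both the boundary condition and whether an expansion about $n$ exists at all.

Throughout, the dimension is fixed. The letters $c,K$ denote positive constants depending only on the group action, and they may change from line to line.

**THEOREM 1.1.** – *Let $\Gamma=W$ and $\nu=N+(n-2)/2$. For all large $t$,*

$$n-\frac{4k_{\nu,1}^2}{t^2}\le\rho(t\Omega)\le\rho^\circ(t,0)\le n-\frac{4k_{\nu,1}^2}{t^2}+\frac K{t^3},$$

*and*

$$c\,t^{-3}\le\rho^\circ(t,0)-\rho(t\Omega)\le K\,t^{-3}.$$

Thus the second order gain of [11] is available to someone who does not know the order. For general multiplicities put $m=\max_Hm_H$. When $m\le2$, put

$$\gamma_H=\sqrt{1-\frac{m_H}2},\qquad g_H=\frac{1+\gamma_H}2,\qquad \nu=\sum_Hg_H+\frac{n-2}2,\qquad k=k_{\nu,1}.\tag{1}$$

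**THEOREM 1.2.** – *Assume* (P1) *and* (P2). *There are constants $A_0,L$ such that the following holds for $A\ge A_0$ and $t\ge LA$.*

(i) *If $m\le2$, then*

$$n-\frac{4k^2+K\varepsilon}{t^2}\le\rho^\circ(t,A)\le n-\frac{4k^2+c\,\varepsilon}{t^2},$$

*where $\varepsilon$ is $A/t$, $(A/t)^{1/\sqrt2}$ or $1/\log(t/A)$ according as $m=0$, $1$ or $2$.*

(ii) *If $m\ge3$, then $n+cA^{-2}\le\rho^\circ(t,A)\le n+KA^{-2}$.*

**THEOREM 1.3.** – *For complex Hermitian $n\times n$ matrices, $n\ge2$, one has $\rho^\circ(t,0)\ge n+c$ for all large $t$.*

The threshold $m=2$ comes from the constant in Hardy's inequality. Hermitian matrices lie exactly on it. The lower bounds of Theorem 1.2 are proved in Section 2 and the estimators are constructed in Section 3. Section 4 gives the lower bound for the value of the labels and proves Theorem 1.3.

## 2. Asymptotically least favorable prior distributions and the principal eigenfunction of the Calogero operator on the intersection of a ball and a chamber

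The Laplacian of [11] will be replaced by the Calogero operator $-4\Delta-V$, where

$$V=\frac12\sum_H\frac{m_H}{d_H^2}.$$

We first find its positive eigenfunction on $\Omega$. We then show that its quadratic form bounds the risk from below.

We use the following facts from Bourbaki [4, Ch. 5].

- For $i\ne j$, $(e_i|e_j)\le0$.
- The reflection in $H_i$ permutes the $e_H$ with $H\neq H_i$.
- Every mirror is conjugate to a wall.
- Every $e_H$ is a nonnegative combination of the $e_i$. Hence $d_H\ge\min_id_i$ on $C$.
- Every anti-invariant polynomial is divisible by $\Pi=\prod_Hd_H$.

The product of powers in the next theorem is the classical Calogero ground state (Olshanetsky and Perelomov [15]). The exponent $1/2$ also occurs in the many-particle Hardy inequality of [10].

**THEOREM 2.1.** – *Let $m\le2$ and*

$$v(x)=j_\nu(k|x|)\prod_Hd_H(x)^{g_H}.$$

*On $\operatorname{int}\Omega$, with $r=|x|$, we have $4\Delta v+Vv=-4k^2v$ and*

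$$(\nabla\log v|e_i)\le\frac{g_i}{d_i}-2d_i,\qquad-\partial_r\log v\le\frac1{1-r}+K.\tag{2}$$

*Proof.* – Let $P=\prod d_H^{g_H}$. The function

$$Q=\sum_{H\ne H'}\frac{g_Hg_{H'}(e_H|e_{H'})}{d_Hd_{H'}}$$

is invariant. So $\Pi Q$ is an anti-invariant polynomial of degree less than $N$, and $Q=0$. Since $g_H(1-g_H)=m_H/8$, it follows that

$$\Delta P/P=\sum_H g_H(g_H-1)d_H^{-2}=-V/4.$$

By the homogeneity of $P$, a radial factor $F$ must satisfy $F''+(2\nu+1)F'/r=-k^2F$. This holds for $F=j_\nu(kr)$.

In the sum $(\nabla\log P|e_i)=\sum_Hg_H(e_H|e_i)/d_H$, pair each $H\ne H_i$ having $\alpha=(e_H|e_i)>0$ with its mirror image $H'$ in $H_i$. The pair contributes $-2g_H\alpha^2d_i/(d_Hd_{H'})\le0$. Hence $(\nabla\log P|e_i)\le g_i/d_i$.

Finally, the product formula for $J_\nu$ (Watson [17, §15.41]) gives

$$-\frac d{dr}\log j_\nu(kr)=\sum_{j\ge1}\frac{2r}{r_j^2-r^2},\qquad 1=r_1<r_2<\cdots.$$

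On $[0,1)$ this lies between $2r$ and $(1-r)^{-1}+K$. Since $\partial_rP\ge0$, both inequalities in (2) follow. $\square$

We write $v_t(x)=v(x/t)$. The next bound holds for all multiplicities.

**THEOREM 2.2.** – *Let $u$ be a Lipschitz function on $\mathbb R^n$ with $\int u^2=1$ and compact support in $C$. Unless $V=0$, assume that the support lies in $\operatorname{int}C$. Then every invariant estimator satisfies*

$$\int R(\omega,\delta)u^2\,d\omega\ge n-\int\big(4|\nabla u|^2-Vu^2+V^2u^2\big).\tag{3}$$

*If $\Gamma=W$, this holds for every estimator of $\omega$, invariant or not.*

*Proof.* – We may assume that the risk is finite somewhere. Then $\mu(\theta)=E_\theta\delta(X)$ is an entire function. Wherever the risk is finite, the Hermite expansion of $\delta$ shows that its total variance is $\sum_{j\ge1}\|\nabla^j\mu\|^2/j!$, with Hilbert–Schmidt norms.

Keep the first two terms (Bhattacharyya's bound), and put $b(\omega)=\mu(\omega)-\omega$. By (P2),

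$$\begin{aligned}R(\omega,\delta)&\ge|b|^2+\|I+\nabla b\|^2+\frac12\sum_H\frac{m_H}{d_H^2}\,|e_H+(\nabla b)e_H|^2\\&\ge n+2\operatorname{div}b+|b|^2+\|\nabla b\|^2+V-2V\|\nabla b\|\\&\ge n+2\operatorname{div}b+|b|^2+V-V^2.\end{aligned}$$

Integration by parts gives $\int(2\operatorname{div}b+|b|^2)u^2\ge-4\int|\nabla u|^2$, which proves (3). Invariance is not needed when $\mathcal E=\mathbb R^n$. $\square$

For $\Gamma=W$, taking $u$ proportional to $v_t$ on $t\Omega$ gives the familiar bound

$$\rho(t\Omega)\ge n-4k^2t^{-2}.\tag{4}$$

For $0\le\gamma\le1$ and $z\ge1$, put $\ell_\gamma(z)=\int_1^zs^{\gamma-1}ds$. This increases in both variables and lies between $\log z$ and $z$. We always take $L\ge4$. With $\gamma=\min_i\gamma_i$, the number $1/\ell_\gamma(t/A)$ is then comparable to the $\varepsilon$ of Theorem 1.2. From now on it is what we mean by $\varepsilon$.

**THEOREM 2.3.** – *The lower bounds in Theorem 1.2 hold.*

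*Proof.* – (i) Write $\ell_i=\ell_{\gamma_i}(t/A)$. Put $\chi_i(s)=0$ for $s\le A$, and

$$\chi_i(s)=1-\ell_{\gamma_i}(t/s)/\ell_i\qquad(A\le s\le t).$$

Let $\chi=\prod_i\chi_i(d_i)$, and let $u=v_t\chi$ on $t\Omega$ and $u=0$ elsewhere. If $L$ is large, every $\chi_i(d_i)$ is at least $1/2$ on $t$ times a fixed ball in $\operatorname{int}\Omega$. Hence $\int u^2\ge ct^n$. By Theorem 2.1 and an integration by parts,

$$\int\big(4|\nabla u|^2-Vu^2\big)=\frac{4k^2}{t^2}\int u^2+4\int v_t^2|\nabla\chi|^2.$$

We have $v_t^2\le K(d_i/t)^{1+\gamma_i}$ and $\chi_i'(s)=(t/s)^{\gamma_i}/(s\ell_i)$. Therefore

$$\int v_t^2\,\chi_i'(d_i)^2\le\frac{Kt^{n-2}}{\ell_i^2}\int_A^t\Big(\frac ts\Big)^{\gamma_i}\frac{ds}s=\frac{Kt^{n-2}}{\ell_i}.$$

Also $\chi^2\le\chi_i\le(t/A)^{\gamma_i}\log(d_i/A)/\ell_i$ where $d_i\ge A$. This gives

$$\int u^2d_i^{-4}\le\frac{Kt^{n-2}}{\ell_iA^{\gamma_i}}\int_A^\infty s^{\gamma_i-3}\log\frac sA\,ds\le\frac{Kt^{n-2}}{\ell_iA^2}.$$

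Since $V^2\le K\sum_id_i^{-4}$, the bound follows from (3) after $u$ is normalized.

(ii) Let $m_1\ge3$, so that $V\ge\frac32d_1^{-2}$. The constant in Hardy's inequality is sharp, so some $F\in C_c^\infty(0,\infty)$ satisfies $4\int F'^2<\frac32\int F^2s^{-2}$. Choose a nonzero smooth $F_1$ with compact support in the relative interior of $C\cap H_1$, and set

$$u(z+se_1)=F(s)F_1(z/M),\qquad z\in H_1.$$

For large $M$, the support of $u$ lies in $\operatorname{int}C$ and $4\int|\nabla u|^2<\int Vu^2$. After a dilation, the support lies in $\{\min_i d_i\ge1\}\cap LB$ for some $L$. Applying (3) to a multiple of $u(\cdot/A)$ gives $\rho^\circ(t,A)\ge n+cA^{-2}-KA^{-4}$. $\square$

In case (i), $\chi(t\,\cdot)\to1$ on $\operatorname{int}\Omega$ as $t/A\to\infty$. Together with the upper bound of the next section, this gives the following.

**COROLLARY 2.1.** – *Let $m\le2$, $A\ge A_0$ and $t/A\to\infty$. The invariant priors under which $\theta^+$ has density proportional to $v_t^2\chi^2$ are least favorable up to $o(t^{-2})$. Rescaled to $\Omega$, these densities converge to a multiple of $v^2$. For the ordered cone, $v^2$ is proportional to*

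$$j_\nu(k|x|)^2\prod_{i<j}(x_i-x_j)^{\beta},$$

*with the following values.*

| Estimand | $\beta$ | $\nu$ |
|---|---|---|
| sorted means | $2$ | $(n^2-2)/2$ |
| real symmetric spectrum | $1+1/\sqrt2$ | $(2+\sqrt2)n(n-1)/8+(n-2)/2$ |
| Hermitian spectrum | $1$ | $(n^2+n-4)/4$ |

*Remark.* – Quaternionic spectra fall under case (ii). The singular values of a real $p\times n$ matrix fall under case (i) exactly when $p-n\le2$.

## 3. Construction of asymptotically minimax estimators

Our estimators have the form $X^++\psi(X^+)$. Put $w=\sum_Hm_He_H/d_H$. To first order, $w/2$ is the bias of $X^+$, and the natural choice is $\psi=2\nabla\log v_t-w/2$.

As in [2] and [11], this choice has to be modified near the boundary. We add small terms that point into the domain. Their interactions all have a favorable sign, even at the corners, because the $e_i$ make obtuse or right angles with each other.

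**LEMMA 3.1.** – *Let $1\le D\le\min_id_i(\omega)$. Suppose that $|\psi|\le M$ on $C$, and that $|\nabla^j\psi|\le MD^{-1-j}$ for $0\le j\le5$ on the ball of radius $D/2$ about $\omega$. Put $b=\psi+w/2$. Then*

$$R\big(\omega,X^++\psi(X^+)\big)=n+\big(2\operatorname{div}b+|b|^2+V\big)(\omega)+O(D^{-4}),$$

*where the implied constant depends only on $M$ and the action.*

*Proof.* – Write $\pi(x)=x^+$. By (P2) and invariance, $\Delta\pi=w\circ\pi$. The function $(\pi(\omega+Dz)-\omega)/D$ is 1-Lipschitz on $|z|<1/2$. It solves the rescaled equation, whose nonlinearity has derivatives bounded independently of $\omega$ and $D$. Interior Schauder estimates [8, Ch. 6] give $|\nabla^j\pi|\le K_jD^{1-j}$ for $j\ge1$, within distance $D/4$ of $\omega$.

Let $\Phi=\pi+\psi\circ\pi$, and let $T_j$ be the homogeneous Taylor terms of $\Phi(\omega+z)-\omega$. Then $T_0=O(D^{-1})$, $T_j=O(D^{1-j}|z|^j)$ for $j\ge1$, and

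$$\Phi(\omega+z)-\omega=T_0+\dots+T_4+O\big(D^{-4}(1+|z|)^5\big).$$

This also holds for $|z|>D/4$, since the left side is at most $|z|+M$ in norm.

Odd polynomials have Gaussian mean zero. Up to $O(D^{-4})$, the risk is therefore

$$\begin{aligned}&E|T_1|^2+E|T_0+T_2|^2+2E(T_1|T_3)\\&\qquad=\|\nabla\Phi\|^2+\big|\psi+\tfrac12\Delta\Phi\big|^2+\tfrac12\|\nabla^2\Phi\|^2+(\nabla\Phi|\nabla\Delta\Phi).\end{aligned}$$

By (P2), and to the same accuracy, the four terms are $n+2\operatorname{div}\psi$, $|b|^2$, $V$ and $\operatorname{div}w$. $\square$

**LEMMA 3.2.** – *Let $m\le2$. For $y\in\operatorname{int}C$ with $s=T-|y|\ge4$, put*

$$b(y)=2\nabla\log v_T(y)+2\sum_i\beta_i(d_i)\,e_i-2s^{-5/2}\frac y{|y|},\tag{5}$$

*where the $\beta_i$ are smooth and nonnegative. Then*

$$2\operatorname{div}b+|b|^2+V\le-\frac{4k^2}{T^2}+4\sum_i\Big(\beta_i'+\beta_i^2+\frac{2g_i\beta_i}{d_i}-\frac{4d_i\beta_i}{T^2}\Big)-s^{-7/2}+KT^{-7/2}.$$

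*Proof.* – Write $b=2\nabla\log v_T+2\xi$. By Theorem 2.1, the left side equals

$$-4k^2T^{-2}+4\big[\operatorname{div}\xi+2(\xi|\nabla\log v_T)+|\xi|^2\big].$$

The vectors $e_1,\dots,e_l,-y$ have pairwise nonpositive inner products, so $|\xi|^2\le\sum_i\beta_i^2+s^{-5}$. Also $\operatorname{div}\xi\le\sum_i\beta_i'-\frac52s^{-7/2}$. Now use (2), rescaled by $T$. The terms containing $\beta_i$ are as stated. The remaining terms in the bracket are at most

$$-\tfrac12s^{-7/2}+s^{-5}+Ks^{-5/2}T^{-1}\le-\tfrac14s^{-7/2}+K'T^{-7/2}.$$

For the last inequality, consider $s\le T/(8K)$ and $s>T/(8K)$ separately. $\square$

We now construct the estimator for Theorem 1.2(i). Let $a\ge8$ be a constant to be chosen, let $A\ge a$, and put $T=t+a$. Define

$$q_i(s)=\frac1{2\ell_{\gamma_i}(4s/A)},\qquad\beta_i(s)=\frac{q_i(s)}s+s^{-5/2}.$$

With $b$ as in (5), let $\psi=b-w/2$ on the set $\{\min_i d_i\ge A/2,\ |x|\le T-a/2\}$. Let $\psi=0$ on the rest of $C$.

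**THEOREM 3.1.** – *If $m\le2$ and $a,A_0$ are suitably chosen, the estimator $X^++\psi(X^+)$ attains the upper bound in Theorem 1.2(i). If $m\ge3$, the estimator $X^+$ attains the upper bound in Theorem 1.2(ii).*

*Proof.* – The second assertion is Lemma 3.1 with $\psi=0$ and $D=A$.

For the first, note that $sq_i'=-2q_i^2-\gamma_iq_i$ and that $q_i\le1$ for $s\ge A/2$. Hence each $(s\,d/ds)^jq_i$ is bounded there. Let $\omega$ belong to the parameter set, and put

$$D=\min\big(\min_id_i(\omega),\,T-|\omega|\big)\ge a.$$

Since $j_\nu(kr)/(1-r)$ is smooth and positive on $[0,1]$, Lemma 3.1 applies with $M$ independent of $a$, $A$ and $t$.

Using $2g_i-1=\gamma_i\le1$ and the equation for $q_i$, we find for $s\ge4$ that

$$s^2\Big(\beta_i'+\beta_i^2+\frac{2g_i\beta_i}s\Big)\le\Big(\gamma_i-\frac32\Big)s^{-3/2}+2s^{-3}\le-\frac14s^{-3/2}.$$

The two lemmas now give

$$R(\omega,\delta)\le n-\frac{4k^2}{T^2}-\frac{16}{T^2}\sum_iq_i(d_i)-D^{-7/2}+KD^{-4}+KT^{-7/2}.$$

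Fix $a$ so that $KD^{-4}\le D^{-7/2}$ for $D\ge a$. Since $d_i\le t$ and $\ell_\gamma(4z)\le5\ell_\gamma(z)$ for $z\ge4$, we have $\sum_iq_i(d_i)\ge\varepsilon/10$. Since also $T\le2t$,

$$R(\omega,\delta)\le n-\frac{4k^2+2\varepsilon/5}{t^2}+\frac{Ka}{t^3}.$$

Finally $\varepsilon\ge A/t$, so the last term is at most $\varepsilon/(5t^2)$ once $A_0$ is large. $\square$

*Remark.* – Apart from the corrections, the estimator is

$$x+2\nabla\log j_\nu(k|x|/t)+\sum_H\Big(2g_H-\frac{m_H}2\Big)\frac{e_H}{d_H},\qquad x=X^+.$$

The coefficient in the sum is $2$ for sorted means, $\frac12+\frac1{\sqrt2}$ for real symmetric matrices, and $0$ for Hermitian matrices.

We turn to $\Gamma=W$ and $A=0$, where the parameter may lie on the walls. Two effects reduce the risk there. Sorting helps when two means are close but distinct. A small contraction helps when they are nearly equal.

Let $Z$ be standard normal in $\mathbb R^n$, and let $c_0=1/(16N)$. Choose $s_0\ge1$ with

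$$E\big[(1+|Z|)\,1_{\{1+|Z|>s_0\}}\big]\le c_0.$$

Choose a smooth $h$ with $|h|\le1$, $h=-1$ on $[0,s_0]$, and $h(s)=s^{-5/2}$ for $s\ge s_0+1$. Let $\varpi$ be a vector with $d_i(\varpi)=1$ for all $i$.

Given constants $0<\eta<1$ and $a\ge8$, put $T=t+a(1+|\varpi|)$ and $y=x+a\varpi$. For $x\in C$ define

$$\psi_1(x)=\Big(2\nabla\log v_T(y)-2(T-|y|)^{-5/2}\frac y{|y|}\Big)1_{\{|y|\le T-a/2\}},\qquad\psi_2(x)=2\eta\sum_ih(d_i(x))\,e_i.$$

Then $|\psi_1|\le K/a$ and $|\psi_2|\le K\eta$. Put $\psi=\psi_1+\psi_2$ and

$$\delta_t^*(X)=X^++\psi(X^+).\tag{6}$$

**THEOREM 3.2.** – *Let $\Gamma=W$. For suitable $\eta$ and $a$, and all $t\ge1$,*

$$\sup_{\omega\in t\Omega}R(\omega,\delta_t^*)\le n-4k^2t^{-2}+Kt^{-3}.$$

*Proof.* – Write $X=\omega+Z$, $\sigma_i=d_i(\omega)$ and $\sigma=\min_i\sigma_i$. We shall choose, in this order, a large threshold $L_1\ge2s_0+2$, a small $\eta$, and a large $a\ge L_1$. Until these are fixed, $K$ does not depend on them.

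Since $|X^+|=|X|$,

$$E|X^+-\omega|^2=n-2S(\omega),\qquad S(\omega)=E(X^+-X|\omega).$$

The point $X^+$ maximizes the inner product with $\omega$ over the orbit of $X$. Comparing it with $X$ and with the reflection of $X$ in $H_i$ gives

$$S(\omega)\ge2\sigma_i\,E\max(-d_i(X),0)\ge0.\tag{7}$$

(a) *The case $\sigma\ge L_1$.* Put $s=T-|\omega+a\varpi|\ge a$ and $D=\min(\sigma,s)$. On the ball of radius $D/2$ about $\omega$ we have $x^+=x$, and for $j\le3$

$$|\nabla^j\psi_1|\le K\max(a,D)^{-1-j},\qquad|\nabla^j\psi_2|\le K\eta D^{-5/2-j}.$$

By (7), the risk is at most $n+E\big[2(\psi(X^+)|X^+-\omega)+|\psi(X^+)|^2\big]$. Expand $\psi$ on the symmetric event $|Z|<D/2$. The expectation equals $(2\operatorname{div}\psi+|\psi|^2)(\omega)$, with an error at most

$$K\sup\big(|\nabla^3\psi|+|\nabla\psi|^2+|\psi||\nabla^2\psi|\big)+K(\eta+a^{-1})e^{-D^2/10}\le K\big(a^{-1/2}+\eta L_1^{-1}\big)D^{-7/2}.$$

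Here the supremum is over the ball.

Apply Lemma 3.2 at $y=\omega+a\varpi$, with $\beta_i(d)=\eta(d-a)^{-5/2}$. As $g_i=1$ and $d_i(y)\ge\sigma_i\ge4$, the $i$th wall contributes at most $-\eta\sigma_i^{-7/2}$. Hence

$$R(\omega,\delta_t^*)\le n-\frac{4k^2}{T^2}+KT^{-7/2}-\big(\eta-K\eta L_1^{-1}-Ka^{-1/2}\big)D^{-7/2}.$$

The last bracket is positive if $L_1\ge2K$ and $a$ is large in terms of $\eta$.

(b) *The case $\sigma<L_1$.* Put $s_i=d_i(X^+)$ and $p_i=E[h(s_i)(s_i-\sigma_i)]$. Then

$$R(\omega,\delta_t^*)\le n-2S(\omega)+4\eta\sum_ip_i+K\eta^2+K/a.\tag{8}$$

Since $|s_i-\sigma_i|\le|Z|$, the $p_i$ are bounded, and $p_i\to0$ uniformly as $\sigma_i\to\infty$. Take $L_1$ so large that $|p_i|\le c_0/(2l)$ whenever $\sigma_i>L_1$.

Each $s_i$ equals $|d_H(X)|$ for some $H$, and each $d_H(X)$ has a density bounded by $1/2$. So $P(s_i\le1/(2N))\le1/2$, and $Es_i\ge4c_0$. For $\sigma_i\le c_0$ it follows that

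$$p_i\le-Es_i+2E\big[s_i1_{\{s_i>s_0\}}\big]+\sigma_i\le-c_0.$$

If some $\sigma_i$ lies in $[c_0,L_1]$, then (7) bounds $S(\omega)$ below by a positive constant depending only on $c_0$ and $L_1$. Otherwise some $\sigma_i$ is less than $c_0$, and $\sum_ip_i\le-c_0/2$. In both cases, for small $\eta$ and then large $a$, the right side of (8) is at most $n-4k^2a^{-2}\le n-4k^2T^{-2}$.

The theorem follows, since $T=t+O(1)$. $\square$

Theorems 2.3 and 3.1 prove Theorem 1.2. Inequality (4) and Theorem 3.2 prove all of Theorem 1.1 except the lower bound on the difference of the two risks.

## 4. The contribution of the walls

The labels matter only when the parameter is within a bounded distance of a wall. To bound their value from below, we show that a least favorable prior for the labelled problem has enough mass there.

**THEOREM 4.1.** – *If $\Gamma=W$, then $\rho^\circ(t,0)-\rho(t\Omega)\ge ct^{-3}$ for all large $t$.*

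*Proof.* – Let $G$ be a least favorable prior for the labelled problem on $t\Omega$, and let $f=G*\phi_n$, where $\phi_n$ is the standard normal density. By Brown's identity, the Bayes estimator is $\delta_G=x+\nabla\log f$, and $\rho(t\Omega)=n-4\int|\nabla\sqrt f|^2$. For any estimator $\delta$,

$$\int R(\omega,\delta)\,dG=\rho(t\Omega)+\int f\,|\delta-\delta_G|^2.\tag{9}$$

By (4), the functions $u_t(x)=t^{n/2}\sqrt{f(tx)}$ have norm one in $L^2$ and satisfy $\int|\nabla u_t|^2\le k^2$. Their mass concentrates on $\Omega$. By Rellich's theorem, subsequences converge in $L^2$ to nonnegative elements of $H_0^1(\operatorname{int}\Omega)$ with energy at most $k^2$. Since $k^2$ is the principal eigenvalue and is simple, $u_t\to v/\|v\|_2$ in $L^2(\Omega)$.

Choose a ball $U$ in the relative interior of $\Omega\cap H_1$ (a point if $n=1$) and $\kappa>0$ such that the closure of

$$\{z+se_1:z\in U,\ 0<s<2\kappa\}$$

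meets neither the sphere nor another wall. On $t$ times this cylinder, the estimator (6) equals $x+2\nabla\log u$ for large $t$. Here $u$ is $v_T(x+a\varpi)$ times a factor bounded above and below, because $h$ and $s^{-5/2}$ are integrable at infinity. Thus $u\asymp(1+s)/t$ on the cylinder.

Put $\varphi=t^{n/2}\sqrt f/u$. By (4), (9) and Theorem 3.2, $\int f|\delta_t^*-\delta_G|^2\le Kt^{-3}$. Hence

$$\int_{tU}\int_0^{2\kappa t}(1+s)^2(\partial_s\varphi)^2\,ds\,dz\le Kt^{n-1}.$$

For three quarters of the points $z\in tU$, the inner integral is at most a constant. By the convergence of $u_t$, for three quarters of them there is $s'\in[\kappa t,2\kappa t]$ with $c\le\varphi(z+s'e_1)\le K$. Call $z$ good if it has both properties.

For good $z$ and $s\le\kappa t$, the Cauchy–Schwarz inequality gives

$$|\varphi(z+se_1)-\varphi(z+s'e_1)|\le K(1+s)^{-1/2}.$$

So there is a constant $s_1$ such that $f_z(s)=t^{n+2}f(z+se_1)$ satisfies

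$$cs^2\le f_z(s)\le Ks^2\qquad(s_1\le s\le\kappa t).\tag{10}$$

Each $f_z$ has the form $G_z*\phi_1$, with $G_z$ a measure on $[0,\infty)$. In particular $f_z(-s)\le f_z(s)$ for $s\ge0$. Put

$$\mu_z(s)=s+f_z'(s)/f_z(s)=(\delta_G(z+se_1)|e_1).$$

We claim that, for large $t$ and good $z$,

$$\int_0^1f_z(-s)\big(\mu_z(s)-\mu_z(-s)\big)^2ds\ge c.\tag{11}$$

Otherwise the integral tends to zero along a sequence with $t\to\infty$. By (10), each exponential moment of the measures $e^{-\sigma^2/2}G_z(d\sigma)$ is bounded along this sequence. A subsequence of the $f_z$ then converges locally uniformly, with derivatives, to a mixture $G_\infty*\phi_1$ that satisfies (10) for all $s\ge s_1$. The measure $G_\infty$ is therefore neither zero nor a single atom. Its posterior mean is strictly increasing, so the limiting integral is positive. This contradiction proves (11).

An invariant estimator takes the same value at $z+se_1$ and $z-se_1$. For such an estimator, the last term of (9) is at least $\frac12t^{-n-2}$ times the integral of the left side of (11) over the good $z$. These have measure at least $ct^{n-1}$, and the theorem follows. $\square$

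This completes the proof of Theorem 1.1. For Hermitian matrices the walls have a much larger effect.

*Proof of Theorem 1.3.* – Take $\theta=\zeta+z$. Here $\zeta$ is a diagonal matrix in $H_1=\{x_1=x_2\}$, and $z\in\mathbb R^3$ is a traceless Hermitian matrix occupying the upper left $2\times2$ block. If $z$ is bounded and $\zeta\in C\cap H_1$ is far from the other walls, then $\theta^+=\zeta+|z|e_1$.

Under a product prior, the Bayes risk is the sum of those for $\zeta$ and $|z|$. The first can be made arbitrarily close to $n-1$ with a compactly supported prior. It remains to find a compactly supported prior on $\mathbb R^3$ for which the Bayes risk of estimating $\tau=|z|$ exceeds $1$.

Write $\phi=\phi_1$, let $\bar\Phi$ be its tail function, and let $\xi$ be a standard normal variable. The length $Y$ of the observation in $\mathbb R^3$ has density $(y/\tau)\,\Lambda(y,\tau)$, where

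$$\Lambda(y,\tau)=\phi(y-\tau)-\phi(y+\tau)\ge2y\phi(y)\,\tau e^{-\tau^2/2}.\tag{12}$$

From this density, $\tau E_\tau Y=\tau^2+1-2E\max(\xi-\tau,0)^2$. Since $E_\tau Y^2=\tau^2+3$,

$$E_\tau(Y-\tau)^2=1+4E\max(\xi-\tau,0)^2.$$

Let $\sqrt{\chi(\tau)}$ equal $1$ on $[0,M]$, $2-\log\tau/\log M$ on $[M,M^2]$, and $0$ beyond. Use the rotation invariant prior under which $\tau$ has the unnormalized law $\tau\chi(\tau)\,d\tau$. As $M\to\infty$,

$$\int\big(E_\tau(Y-\tau)^2-1\big)\,\tau\chi\,d\tau\longrightarrow\tfrac13E\max(\xi,0)^4=\tfrac12.\tag{13}$$

The marginal density of $Y$ is $yF(y)$, where $F=\int_0^\infty\chi\Lambda\,d\tau$. An integration by parts shows that the posterior mean is $y+(F_1+F_2)/F$, where

$$F_1=\int_0^\infty\chi'\Lambda\,d\tau,\qquad F_2=2y\int_0^\infty\chi(\tau)\phi(y+\tau)\,d\tau\le2y\bar\Phi(y).$$

So the Bayes estimator improves on $Y$ by $\int_0^\infty y(F_1+F_2)^2/F\,dy$.

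By the Cauchy–Schwarz inequality and $\int_0^\infty y\Lambda\,dy=\tau$,

$$\int_0^\infty\frac{yF_1^2}F\,dy\le\int\frac{\tau\chi'^2}\chi\,d\tau=\frac4{\log M}\longrightarrow0.$$

By (12), $F\ge(1-o(1))\,2y\phi(y)$ uniformly in $y$. With Mills' inequality $\bar\Phi(y)<\phi(y)/y$, this gives

$$\limsup_{M\to\infty}\int_0^\infty\frac{yF_2^2}F\,dy\le\int_0^\infty\frac{2y^2\bar\Phi^2}\phi\,dy<\int_0^\infty2y\bar\Phi\,dy=\frac12.$$

For large $M$, the improvement is therefore smaller than the excess (13). The Bayes risk exceeds the total mass of the prior, as required. $\square$

*Remark.* – We leave open whether $A=0$ is allowed for small real symmetric matrices. By the same reduction, it is not allowed in any size $n\ge2$ if the minimax risk for the length of a normal mean in $\mathbb R^2$ exceeds $1$.
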